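# Rounding before Knowing: Blind Online Rounding for Edge Provisioning in Metric Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A predictive controller for federated learning computes fractional edge activations from forecasts, rounds them, and is billed on inputs it has not yet seen. We ask how much the rounding step has to know. A *blind* rounding sees the fractional activations, which may rise and fall, but sees no device, operating price or bandwidth price. We assume that transfer costs are distances in a fixed metric, that the edges of a carrier share one processing price, and that the inputs do not depend on the rounding's coins. We then determine the worst-case loss in expected cost in three regimes. If activation prices are fixed and known, the loss is a universal constant. If they drift within a factor $\phi$ of known values, it is $\Theta(\log 2\phi)$. If they are fixed but unknown, it is $\Theta(\log\log\Delta)$, where $\Delta$ is the aspect ratio. All three roundings run in polynomial time. In the first regime, with $m$ edges per carrier, we obtain a controller whose expected cost is $O(\log m)$ times the sum of the offline optimum and the prediction error. The factor $\log m$ is necessary even with exact predictions.**

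## I. Introduction

Federated learning over cloud-edge networks requires deciding, epoch after epoch, which edges to keep on. Jin *et al.* [1] make this decision in three steps: predict the inputs, solve a relaxation, and round it. The predictions guide the decision, but the actual inputs determine the bill. Their rounding guarantee is stated for the predicted inputs, and its constant depends on the magnitudes of those inputs.

This design raises a question. *Can one round online so that the actual cost stays within a universal constant of the actual fractional cost, without looking at the inputs?* Such a rounding could follow any predictor and any fractional controller. There are three obstacles.

First, the devices are unseen, so every possible location must be served. Pairwise rounding with arbitrary pairs [1, 2] does not ensure this. Take two distant sites, each with two half-active edges. Pairing edges across the sites leaves a given site empty with probability $1/4$.

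Second, fractional activations fall as well as rise. When an edge disappears, the devices near it need a replacement. A small change at a cheap edge can thus trigger the activation of an expensive one, and this can recur at every distance scale.

Third, the operating prices are unseen, so the rounding cannot pick a cheap replacement. Every edge must be on with probability at most a constant times its fractional value.

Existing results stop short of a constant. For activations that rise and fall, Buchbinder, Levin and Yang [3] lose $O(\log\Delta)$ in switching cost, with unit activation prices and known opening costs. Lattanzi, Panigrahi and Svensson [4] treat activations that only rise. Independent thresholds lose a logarithm of the instance size [5, 6].

In this paper, we first give a blind randomized rounding with constant loss for arbitrary fixed, known activation prices. It samples small units of fractional mass, and repairs failures through a recursion that imitates a choice made in hindsight. A renewal rule then bounds the probability that each edge is on.

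Then, we show that knowing the activation prices is essential. Drift by a factor $\phi$ costs $\Theta(\log 2\phi)$, and ignorance of fixed prices costs $\Theta(\log\log\Delta)$.

Finally, for fixed known activation prices, we combine the rounding with a known fractional method and obtain the optimal competitive ratio $\Theta(\log m)$. The ratio does not depend on the devices, the horizon, the aspect ratio or the range of prices. Our results are theoretical, and we have not optimized the constants.

## II. System Model and Problem Formulation

### A. System Settings and Models

**Cloud-Edge Networks:** Each carrier has a set $\mathcal E$ of at most $m$ edges, and its devices may use only these edges. We omit the carrier index. In epoch $t=1,\dots,T$, device $i$ has data volume $d_{it}$ and pays $a_{ijt}$ per unit sent to edge $j$.

**Control Decisions:** We use $y_{jt}\in\{0,1\}$ for the status of edge $j$, with $y_{j0}=0$, and $x_{ijt}$ for the share of device $i$'s data sent to $j$. The local training accuracy $\eta_t\in(0,1)$ is common to all carriers.

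**Costs:** After collecting the constants of [1], a carrier pays in epoch $t$

$$\sum_j\Big(o_{jt}+\frac{\beta_{jt}}{1-\eta_t}\Big)y_{jt}+\sum_{i,j}\Big(d_{it}a_{ijt}+\frac{\pi_t\ln(1/\eta_t)}{1-\eta_t}\Big)x_{ijt}+\sum_j s_{jt}[y_{jt}-y_{j,t-1}]^+ .\tag{1}$$

The nonnegative prices $o_{jt},\beta_{jt},\pi_t$ pay for operation, global aggregation and local processing. The *activation price* is $s_{jt}>0$. We make two assumptions throughout.

*Assumption 1:* The edges lie in a fixed metric space, and $a_{ijt}=\mathrm{dist}(u_{it},j)$ for an arbitrary device location $u_{it}$. The processing price $\pi_t$ is the same at all edges of a carrier. Once the active edges are chosen, each device uploads to the nearest one.

*Assumption 2:* The inputs, predictions and fractional decisions do not depend on the coins of the rounding.

Assumption 1 specializes the model of [1]. With arbitrary transfer costs that model contains set cover, whose integrality gap is unbounded. We write $\Delta$ for the ratio of the largest to the smallest nonzero distance between edges.

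### B. Problem Formulations and Challenges

**Control Problem:** Minimize the total $\mathcal P$ of (1) over carriers and epochs, subject to

$$\textstyle\sum_jx_{ijt}=1,\qquad 0\le x_{ijt}\le y_{jt}.\tag{2}$$

Let $\mathcal P^*$ be the offline optimum. The relaxation allows $y_{jt}\in[0,1]$. We use the per-device constraint in (2), rather than the aggregated one of [1]. The fractional distance of a point $u$ is

$$\mathrm{fd}(u,y)=\min\Big\{\sum_jx_j\,\mathrm{dist}(u,j):\ 0\le x\le y,\ \sum_jx_j=1\Big\},$$

which is infinite if $\sum_jy_j<1$.

**Rounding Problem:** A *blind rounding* knows the distances between edges and whatever we specify about the activation prices. It receives $y_1,y_2,\dots$ online and outputs active sets $S_1,S_2,\dots$, with $S_0=\emptyset$. It has *loss* $C\ge1$ if, for every input sequence:

- **(R1)** $\Pr[j\in S_t]\le Cy_{jt}$ for all $j,t$;
- **(R2)** $E[\mathrm{dist}(u,S_t)]\le C\,\mathrm{fd}(u,y_t)$ for all points $u$ and all $t$;
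- **(R3)** $E\sum_t\sum_{j\in S_t\setminus S_{t-1}}s_{jt}\le C\sum_{t,j}s_{jt}[y_{jt}-y_{j,t-1}]^+$.

Comparing (1) term by term shows that such a rounding costs at most $C$ times the fractional solution in expectation. Both costs are measured on the *actual* inputs, however wrong the predictions were.

## III. Algorithm Design

### A. From Fractions to Tokens

Let $n$ be the least power of four with $n\ge\max\{2m,64\}$. Draw $\theta$ uniformly from $[0,1)$ once. At the start of epoch $t$, create or kill *tokens* so that edge $j$ hosts

$$k_{jt}=\lfloor 3ny_{jt}+\theta\rfloor$$

living tokens, killing the youngest first. If at least $n$ tokens are alive, issue for every edge $j$ a *demand* $D_j$, consisting of the $n$ living tokens nearest to $j$.

In general, a *token instance with quota $n$* is a sequence of births, deaths and demands. A token $f$ is born with a site and a price $w_f>0$, and its death is not announced in advance. A demand is a set $D$ of $n$ living tokens. An algorithm may *open* a living token by paying its price, and the token then stays open until it dies. A demand $D$ is *served* if some open living token is within distance $\mathrm{diam}(D)$ of a token of $D$.

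We give a token born at edge $j$ the price $s_j$. The set $S_t$ consists of the sites of the open living tokens at the end of epoch $t$.

### B. Sampling and Promotion

Algorithm 1 is one layer of the rounding. It serves most demands by sampling and passes the others to the next layer, with a smaller quota.

**Algorithm 1: Layer$(n,\lambda)$, for $\lambda\le n$**

1. When $f$ is born, set its account $A_f=0$. Independently with probability $\lambda/n$, *sample* $f$ and open it.
2. A demand $D$ *fails* if no living token sampled by this layer is within $\mathrm{diam}(D)$ of a token of $D$.
3. If $D$ fails, repeat the following until at least $n/4$ of its tokens are *promoted*. Raise the accounts of all its unpromoted tokens at an equal rate until some $A_f=w_f$, and promote that token.
4. If $D$ fails, pass $n/4$ of its promoted tokens to the next layer as a demand.

A promoted token is born in the next layer at its promotion, with the same site and price, and dies there when it dies here. Serving the passed demand also serves $D$.

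Define **Cover$(n)$** recursively. For $n\le16$, it opens every token. Otherwise, it runs Layer$(n,20)$ and feeds the resulting instance to Cover$(n/4)$, with independent coins.

### C. Renewal

Cover$(n)$ has a small total cost, but it may open a particular token too often. Algorithm 2 replaces such a token by a more expensive copy. Let $W_0$ be the total price of the original tokens born so far. Let $Q$ be the total price of the tokens renewed so far.

**Algorithm 2: Renew$(n)$, in each epoch**

1. Feed the epoch's births and deaths to Cover$(n)$.
2. Feed the epoch's demands to Cover$(n)$.
3. Run a test. In the $k$-th test overall, replay all events so far $\lceil n^2\ln(nk)\rceil$ times with fresh coins. Let $\widehat P_f$ be the fraction of replays that end with $f$ open.
4. If some living $f$ has $\widehat P_f>100/n$ and $Q+w_f\le W_0/2$, *renew* it and return to Step 2. Otherwise, end the epoch.

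Renewing $f$ kills it and creates a successor at the same site with price $2w_f$. The successor replaces $f$ in all later events. The tests never inspect the coins of the real run.

### D. Predictive Control

Suppose $s_{jt}=s_j$. We fix $\eta_t=1/e$, which decouples the carriers. The coefficients in (1) become

$$\omega_{jt}=o_{jt}+\tfrac e{e-1}\beta_{jt},\qquad c_{ijt}=d_{it}a_{ijt}+\tfrac e{e-1}\pi_t .$$

Before each epoch the controller receives the device set and nonnegative predictions $\widehat\omega_{jt},\widehat c_{ijt}$. The predictions need not be metric. Let $\Lambda=\ln(1+m)$.

**Algorithm 3: Controller, for each carrier and epoch**

1. Following [5], let $(x_t,y_t)$ be an exact minimizer, subject to (2) and $y\ge0$, of the convex function
$$\sum_j\widehat\omega_{jt}y_j+\sum_{i,j}\widehat c_{ijt}x_{ij}+\sum_j\frac{s_j}\Lambda\Big[\big(y_j+\tfrac1m\big)\ln\frac{y_j+1/m}{y_{j,t-1}+1/m}-y_j\Big].$$
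2. Convert $y_t$ into tokens, run Algorithm 2, and activate $S_t$.

## IV. Performance Analysis

Lemma 1 reduces rounding to serving demands. Lemma 2 is the main step, and Lemma 3 turns its bound on total cost into a bound for each token. Lemma 4 is the fractional guarantee of [5], which we reprove for completeness.

**Lemma 1.** *We have $E[k_{jt}]=3ny_{jt}$ and $E[k_{jt}-k_{j,t-1}]^+=3n[y_{jt}-y_{j,t-1}]^+$. If all demands of epoch $t$ are served, then $\mathrm{dist}(u,S_t)\le10\,\mathrm{fd}(u,y_t)$ for every $u$. If they are served within twice their diameters, the factor is $16$.*

*Proof.* See Appendix A. □

**Lemma 2.** *Fix a finite token instance whose tokens have total price $W$. The expected total price promoted by Layer$(n,\lambda)$ is at most $6e^{-\lambda/4}W$. Cover$(n)$ serves every demand, at expected cost at most $24W/n$.*

*Proof.* See Appendix B. □

**Lemma 3.** *Let the quota $n\ge16$ be a power of four, and let at most $24n^2$ tokens be alive at any time. Renew$(n)$ has expected cost at most $48W_0/n$. At the end of each epoch, all of its demands are served, and each living token (or its current successor) is open with probability at most $105/n$.*

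*Proof.* See Appendix C. □

**Lemma 4.** *Step 1 of Algorithm 3 produces $y_t\in[0,1]^{\mathcal E}$. On the predicted inputs, its solution costs at most $1+2\Lambda$ times any feasible solution with $\eta_t=1/e$.*

*Proof.* See Appendix D. □

**Theorem 1.** *If the activation prices are fixed and known, there is a polynomial-time blind rounding satisfying (R1) with $315$, (R2) with $10$, and (R3) with $144$. The distance bound holds for every outcome of the coins.*

**Theorem 2.** *If $s_j\le s_{jt}\le\phi s_j$, and only the $s_j$ and $\phi$ are known, there is a polynomial-time blind rounding with loss $1320+12\ln\phi$.*

**Theorem 3.** *If the activation prices are fixed but unknown, there is a polynomial-time blind rounding with loss $12\ln(4\log_2\Delta+8)$.*

*Proof.* See Appendix E for Theorems 1–3. □

Define the total prediction error, summed over the carriers, as

$$\mathrm{Err}=\sum_t\Big(\sum_j|\widehat\omega_{jt}-\omega_{jt}|+\sum_i\max_j|\widehat c_{ijt}-c_{ijt}|\Big).$$

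**Theorem 4.** *If the activation prices are fixed and known, Algorithm 3 satisfies*

$$E[\mathcal P]\le630\,\big(1+\ln(1+m)\big)\Big(\tfrac e{e-1}\mathcal P^*+\mathrm{Err}\Big).$$

*The offline optimum uses the actual inputs and chooses every $\eta_t$ freely.*

*Proof.* See Appendix F. □

## V. Lower Bounds

The dependence on $\phi$, $\Delta$ and $m$ in Theorems 2–4 cannot be improved in the worst case, even with unlimited computation.

**Theorem 5.** *For all sufficiently large $\phi$, $\Delta$ and $m$, the following hold.*

*(a) Some network forces loss $\Omega(\log\phi)$ when activation prices drift within a factor $\phi$, even if these prices are announced in advance.*

*(b) Some network of aspect ratio at most $\Delta$ forces loss $\Omega(\log\log\Delta)$ when activation prices are fixed but unknown.*

*(c) With $m$ edges, unit activation prices and exact predictions, every randomized controller has competitive ratio at least $\frac12\lfloor\log_2m\rfloor$.*

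*Proof.* See Appendix G. □

In (a) and (b), the fractional activations only fall after the first epoch. Part (c) is the classical argument for uniform task systems [7], adapted to our model.

## VI. Related Work

We discuss three lines of work and their relation to our results.

**Predictive Edge Provisioning:** Jin *et al.* [1] introduced the cost model and the predict–relax–round design studied here. Their rounding follows Gandhi *et al.* [2]. Buchbinder, Chen and Naor [5] gave the regularization method that we use, and rounded it for set cover with a further logarithmic loss.

These works allow non-metric costs. Under Assumption 1, we remove the dependence of the rounding loss on the size and magnitude of the inputs.

**Rounding for Facility Location over Time:** The closest work is that of Buchbinder, Levin and Yang [3]. Their deterministic rounding preserves the facility location cost up to a constant and increases the number of facility changes by $O(\log\Delta)$. For solutions that only rise, Lattanzi, Panigrahi and Svensson [4] obtained constant loss for uniform opening costs and $O(\log\log\Delta)$ for general ones. Eisenstat *et al.* [6] and An *et al.* [8] charged for reassigning clients, rather than for activating facilities. Gupta, Talwar and Wieder [9] rounded multistage matroid problems with logarithmic loss.

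Theorem 1 replaces the $O(\log\Delta)$ of [3] by a constant, with the opening and switching guarantees holding in expectation. It also allows arbitrary activation prices and unseen, changing operating prices. We know of no earlier counterpart to Theorem 5(b).

**Oblivious Rounding and Sampling:** Feige, Feldman and Talgam-Cohen [10] studied static rounding without access to the objective. Our layers are in the spirit of quasi-uniform sampling [11, 12]. Raising accounts at an equal rate is the local-ratio step of Bar-Yehuda and Even [13]. Lemma 1 uses standard filtering [14].

These are offline tools. Our additions are the hindsight argument in Lemma 2, which handles unknown death times at all distance scales at once, and the renewal rule.

## VII. Conclusion

In metric networks with oblivious inputs, a rounding need not know the devices, operating prices or bandwidth prices. Knowing fixed activation prices is enough for constant loss, and we have determined the worst-case cost of their drifting or being unknown. Our constants are large, and our upper bounds require a common processing price within each carrier. Reducing the constants and relaxing that assumption remain open.

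## Appendix

### A. Proof of Lemma 1

*Proof.* The identities follow from $E\lfloor z+\theta\rfloor=z$ and the monotonicity of $\lfloor z+\theta\rfloor$ in $z$.

Let $\delta=\mathrm{fd}(u,y_t)<\infty$. By Markov's inequality, the edges within $2\delta$ of $u$ have total mass at least $1/2$. They therefore host at least $3n/2-m\ge n$ tokens.

The edge $j$ nearest to $u$ is within $\delta$ of $u$. Hence $D_j$ lies within $3\delta$ of $j$ and has diameter at most $6\delta$. A token serving $D_j$ is within $\delta+3\delta+6\delta=10\delta$ of $u$. Doubling the last term gives $16\delta$. □

### B. Proof of Lemma 2

*Proof.* For the analysis, let the tokens that survive the sequence die afterwards in any fixed order. In a demand $D$, call the $n/4$ tokens born first *old*, and the $n/4$ tokens that die last *lasting*. Call a token *middle* in $D$ if it is neither. At most $n/2$ tokens of $D$ are not middle.

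If $f$ is middle in some demand, let $D_f$ be such a demand of smallest diameter. This choice does not depend on the coins. Call $f$ *exposed* if $D_f$ has no sampled old token or no sampled lasting token. Then

$$\Pr[f\text{ is exposed}]\le2(1-\lambda/n)^{n/4}\le2e^{-\lambda/4}.\tag{3}$$

We claim that every middle token of a failed demand is exposed. Suppose $f$ is middle in $D$ and is not exposed. Then $D_f$ contains a sampled old token $g$ and a sampled lasting token $g'$.

- The token $g$ is born before $f$ and is alive when $D_f$ arrives.
- The token $g'$ is alive when $D_f$ arrives and dies after $f$.

At every moment of $f$'s life, one of $g,g'$ is therefore alive. Both are within $\mathrm{diam}(D_f)\le\mathrm{diam}(D)$ of $f$. Thus $D$ does not fail, which proves the claim.

Whenever accounts are being raised, more than $3n/4$ tokens of a failed demand receive deposits. At most $n/2$ of them are not middle, so at least one third of all deposits go to exposed tokens. No account exceeds its token's price, and every promoted token has a full account. Consequently,

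$$\sum_{f\text{ promoted}}w_f\le\sum_fA_f\le3\sum_{f\text{ exposed}}w_f .$$

Together with (3), this proves the first assertion.

We prove the second by induction. For $n\le16$, all demands are served at cost $W\le24W/n$. For larger $n$, each demand is served by the first layer or by the recursion. Conditioning on the first layer's coins fixes the recursive instance. The expected cost is thus at most

$$\frac{20W}n+\frac{24}{n/4}\cdot6e^{-5}W<\frac{24W}n .\qquad\square$$

### C. Proof of Lemma 3

*Proof.* Step 4 maintains $Q\le W_0/2$. All tokens together therefore have price $W_0+2Q\le2W_0$. Since prices double, an original token $f$ is renewed at most $\log_2(W_0/w_f)$ times through its successors, so every epoch ends. No token dies after the last execution of Step 2, so the epoch's demands are served at its end.

Conditioning on the test coins fixes the event sequence and leaves the real coins independent. Lemma 2 then bounds the expected cost by $48W_0/n$.

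At a test, let $P_f$ be the probability that Cover$(n)$ has $f$ open after the events so far. Call the test *accurate* if $|\widehat P_f-P_f|\le4/n$ for every living $f$. By Hoeffding's inequality, the $k$-th test is inaccurate with conditional probability at most $24n^2\cdot2(nk)^{-32}$. These bounds sum to less than $1/n$.

Suppose all tests are accurate, and consider a living $f$ with $\widehat P_f>100/n$. This token and all previously renewed tokens are distinct, and each has been opened with probability above $96/n$. Applying Lemma 2 to the current prefix gives

$$\frac{96}n(Q+w_f)\le\frac{24}n(W_0+2Q).$$

Hence $Q+w_f\le W_0/2$, and the budget condition in Step 4 never prevents a renewal. Every epoch therefore ends with $P_f\le104/n$ for all living $f$. Adding the probability of an inaccurate test gives $105/n$. □

### D. Proof of Lemma 4

*Proof.* If $y_j>1\ge y_{j,t-1}$, reducing $y_j$ to $1$ preserves feasibility and lowers the objective. Thus $y_{jt}\le1$ by induction. Put

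$$\psi_{jt}=\frac{s_j}\Lambda\ln\frac{1+1/m}{y_{jt}+1/m}\in[0,s_j],\qquad g_{jt}=\psi_{j,t-1}-\psi_{jt}.$$

Omitting $t$, the KKT conditions give multipliers $\alpha_i$ and $\mu_{ij}\ge0$ such that:

- $\widehat c_{ij}+\mu_{ij}\ge\alpha_i$, with equality if $x_{ij}>0$;
- $\widehat\omega_j+g_j\ge\sum_i\mu_{ij}$, with equality if $y_j>0$;
- $\mu_{ij}(y_j-x_{ij})=0$.

In particular, $\alpha_i\ge0$, and $\mu_{ij}\le\alpha_i$ whenever $y_j>0$. Let $A=\sum_{t,i}\alpha_{it}$. For any feasible $(x',y')$,

$$A\le\sum_{t,i,j}\widehat c_{ijt}x'_{ijt}+\sum_{t,j}(\widehat\omega_{jt}+g_{jt})y'_{jt}.\tag{4}$$

Summation by parts gives

$$\sum_tg_{jt}y'_{jt}\le\sum_t\psi_{j,t-1}(y'_{jt}-y'_{j,t-1})\le s_j\sum_t[y'_{jt}-y'_{j,t-1}]^+ .$$

So $A$ is at most the predicted cost of $(x',y')$.

For the algorithm's own solution, (4) is an equality. Moreover,

$$\sum_tg_{jt}y_{jt}\ge\frac{s_j}\Lambda\sum_t\int_{y_{j,t-1}}^{y_{jt}}\frac{z\,dz}{z+1/m}\ge0 ,$$

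since the integrals telescope from $y_{j0}=0$. Its non-switching cost is therefore at most $A$.

Finally, if $y_{jt}>y_{j,t-1}$, then $\ln z\ge1-1/z$ and the KKT conditions give

$$s_j(y_{jt}-y_{j,t-1})\le\Lambda\big(y_{jt}+\tfrac1m\big)g_{jt}\le\Lambda\sum_i\big(x_{ijt}+\tfrac1m\big)\alpha_{it}.$$

Summing over $j$ and $t$ bounds the switching cost by $2\Lambda A$. □

### E. Proofs of Theorems 1–3

*Proof of Theorem 1.* Condition on $\theta$. At most $3mn\le24n^2$ tokens are alive at any time, so Lemma 3 applies, and Lemma 1 gives (R2). A union bound over the tokens at $j$ gives

$$\Pr[j\in S_t]\le\frac{105}nE[k_{jt}]=315\,y_{jt}.$$

Every activation of $j$ requires opening a token of price at least $s_j$ in that epoch. By Lemma 1, $E[W_0]$ is $3n$ times the fractional switching cost. This gives (R3) with $3\cdot48=144$.

There are at most $3mnT$ original tokens, and Appendix C bounds their renewals. The running time is thus polynomial in $m$, $T$ and $\log(\max_js_j/\min_js_j)$. □

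*Proof of Theorem 2.* Let $\lambda=20+4\ln\phi$, and enlarge $n$ to a power of four that is at least $\lambda$ if necessary. Price the tokens by the known $s_j$. Run Layer$(n,\lambda)$, and feed its output to Renew$(n/4)$, placing each epoch's births before its demands. At most $3mn\le24(n/4)^2$ tokens are alive, so Lemma 3 applies after conditioning on $\theta$ and the first layer's coins.

All demands are served. Each token is open with probability at most $(\lambda+420)/n$, which gives (R1) with $3\lambda+1260=1320+12\ln\phi$.

Let $F$ be the fractional switching cost at the actual prices. The first layer opens tokens only at birth, so its expected actual cost is at most $3\lambda F$ by Lemma 1. The other layers pay at most $\phi$ times the token prices, and $E[W_0]\le3nF$ for the first layer's instance. Their expected actual cost is at most

$$\phi\cdot\frac{48}{n/4}\cdot6e^{-\lambda/4}\cdot3nF<24F .$$

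This proves (R3). □

*Proof of Theorem 3.* Group demands by diameter into at most $H=\log_2\Delta+2$ classes: one for diameter zero, and dyadic ranges for the rest. Let $\lambda=2\ln(4H)$. We use the following layers, which ignore prices.

If the quota is $n\le2\lambda$, open every token. Otherwise, sample each token at birth with probability $\lambda/n$. A demand fails if no living token sampled by this layer is within twice its diameter of one of its tokens. On failure, promote its younger half and pass that half to the next layer, whose quota is $n/2$. Every demand is served within twice its diameter, so (R2) holds with $16$.

Fix a token $f$ and a class. Let $D^*$ be the last demand of this class whose younger half contains $f$, if there is one. Suppose a token in the older half of $D^*$ is sampled. It is alive from the birth of $f$ until $D^*$ arrives, and it is within $\mathrm{diam}(D^*)$ of $f$. Then no demand of this class promotes $f$. Hence

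$$\Pr[f\text{ is promoted}]\le H(1-\lambda/n)^{n/2}\le He^{-\lambda/2}=\tfrac14 .$$

By induction on the quota, $f$ is ever opened with probability at most

$$\frac\lambda n+\frac14\cdot\frac{2\lambda}{n/2}=\frac{2\lambda}n .$$

Lemma 1 now gives (R1), and (R3) for every fixed price vector, with $6\lambda=12\ln(4H)>16$. □

### F. Proof of Theorem 4

*Proof.* For every $\eta\in(0,1)$, both $1/(1-\eta)$ and $\ln(1/\eta)/(1-\eta)$ are at least $1$. At $\eta=1/e$, both equal $e/(e-1)$. Fixing $\eta_t=1/e$ therefore raises the optimum to at most $\frac e{e-1}\mathcal P^*$.

With this accuracy, the predicted and actual costs of any feasible solution differ by at most $\mathrm{Err}$. By Lemma 4, the actual fractional cost is at most

$$(1+2\Lambda)\Big(\tfrac e{e-1}\mathcal P^*+\mathrm{Err}\Big)+\mathrm{Err}.$$

Theorem 1 multiplies this by at most $315$. □

### G. Proof of Theorem 5

*Proof of (a).* Take $2b$ edges, where $b=\lceil8\ln\phi\rceil$, and consider a rounding with loss $C$. If $C>b/8$ we are done, so suppose $C\le b/8$.

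In epoch 1, every edge has $y_j=1/b$ and activation price $1$. In epoch 2, the prices become $\phi$, and a uniformly random half of the edges drop to $y_j=0$. The fractional switching cost is $2$.

By (R1), $|S_1|\le4C\le b/2$ with probability at least $1/2$. Given such an $S_1$, all its edges drop with probability

$$\prod_{i=0}^{|S_1|-1}\frac{b-i}{2b-i}\ge3^{-4C}.$$

In that event, (R1) and (R2) force a new activation. Hence (R3) gives $\frac12\phi\,3^{-4C}\le2C$, so $C=\Omega(\log\phi)$. □

*Proof of (b).* Let $h$ be the largest integer with $h^{h-1}\le\Delta$. The edges are the leaves of a complete $h$-ary tree of height $h$. Two distinct leaves are at distance $h^\ell$ if their lowest common ancestor has height $\ell$. Consider a rounding with loss $C$; we may assume $C\le h/8$.

Each leaf represents itself. Each internal node independently inherits the representative of a uniformly random child. In epoch $\ell=1,\dots,h$, set $y_j=1/h$ for the representatives of the nodes of height $\ell-1$, and $y_j=0$ elsewhere.

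Call an edge *used* once it has been on. The rounding does not see the prices, so we may apply (R3) with price $1$ at one edge and prices tending to zero elsewhere. For every fixed input, each edge is therefore used with probability at most $C/h$.

For a node $v$ of height $\ell$, let $Z_v$ and $X_v$ be the fractions of its children's representatives that are used before and after epoch $\ell$. Write $E_\ell$ for expectation with $v$ uniform at height $\ell$, and put $\delta_\ell=E_\ell[X_v-Z_v]\ge0$. For $\ell\ge2$, let $M_v$ and $V_v$ be the mean and variance of $X_w$ over the children $w$ of $v$, and put $\nu_\ell=E_\ell[V_v]$.

Given the history through epoch $\ell-1$, the representatives of the children $w$ are already used independently, with probabilities $X_w$. Thus $E_\ell[Z_v]=E_{\ell-1}[X_v]$. Also, $Z_v=0$ at height 1, and $E_h[X_v]$ is the probability that the root's representative is used. It follows that

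$$\sum_\ell\delta_\ell\le C/h,\qquad E_\ell[M_v]\le C/h .\tag{5}$$

The conditional second moment of $Z_v$ is at most $M_v^2+M_v/h$, and $X_v^2\le Z_v^2+2(X_v-Z_v)$. Therefore

$$E_\ell[X_v^2]\le E_{\ell-1}[X_v^2]-\nu_\ell+C/h^2+2\delta_\ell .$$

Since $E_1[X_v^2]\le\delta_1$, summing gives $\sum_{\ell\ge2}\nu_\ell\le3C/h$. With (5), some $\ell\ge2$ satisfies

$$\delta_\ell+\nu_\ell\le\frac{4C}{h(h-1)} .\tag{6}$$

Take a uniform node $v$ at this height. With probability at least $1/2$, we have $M_v\le2C/h\le1/4$. If, in addition, some child has $X_w>1/2$, then $V_v\ge1/(16h)$. The latter event has probability at most $16h\nu_\ell$. If $M_v\le2C/h$ and no child has $X_w>1/2$, the conditional probability of $Z_v=0$ is

$$\prod_w(1-X_w)\ge4^{-hM_v}\ge16^{-C}.$$

Consequently, $\Pr[Z_v=0]\ge\frac12 16^{-C}-16h\nu_\ell$.

A leaf below $v$ has fractional distance at most $h^\ell$, while every edge outside that subtree is at least $h^{\ell+1}$ away. By (R2), some edge below $v$ is on in epoch $\ell$, except with probability at most $C/h$. By (R1), that edge represents a child of $v$, so $X_v\ge1/h$. Hence $h\delta_\ell\ge\Pr[Z_v=0]-C/h$. Combining this with (6),

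$$\tfrac12 16^{-C}\le16h\nu_\ell+h\delta_\ell+\frac Ch\le\frac{65C}{h-1}.$$

Thus $C=\Omega(\log h)=\Omega(\log\log\Delta)$. □

*Proof of (c).* Let $h=\lfloor\log_2m\rfloor$, and number the epochs $0,\dots,h$. Let $U_0$ be a set of $2^h$ edges, and let $U_\ell$ be a uniformly random half of $U_{\ell-1}$. In epoch $\ell$, the operating price is $0$ on $U_\ell$ and $h$ elsewhere. Each epoch has one device, and transfer and training are free. The optimum is $1$.

Let $p$ be the probability that the controller ever pays an operating price. Let $Y_\ell$ count the edges of $U_\ell$ that have been on by the end of epoch $\ell$, with $Y_{-1}=0$. Then $E[Y_\ell]\ge1-p$. The expected number of activations in epoch $\ell$ is at least $E[Y_\ell]-\frac12E[Y_{\ell-1}]$.

Summing over the epochs, the expected cost is at least $(h+1)(1-p)/2+hp\ge h/2$. □
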